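# Integral Global Minimization without Exactness or Robustness: The Admissible Growth of the Penalty Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zheng and Zhang proved the convergence of a nonsequential integral algorithm for an exact penalty function and a robust constraint set. We complete their algorithm by a rule that acts only when its next level set would have measure zero. For lower semicontinuous data with a compact level set, we then replace exactness and robustness by one condition on the measures of the penalized level sets. In $\mathbb R^d$, for continuous objectives and penalties bounded by a multiple of the $\gamma$th power of the distance to a closed constraint set, we characterize the nondecreasing unbounded parameter sequences that give convergence on every problem. The sequence $\alpha_0\beta^n$, $\beta>1$, does so if and only if $\beta\le 2^{\gamma/d}$. For $\gamma=1$ this bound is sharp even for a linear objective. All integrals are assumed to be evaluated exactly.

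**Keywords**—Integral global minimization, Inexact penalty functions, Nonrobust sets, Penalty parameters.

## 1. INTRODUCTION

Let $S$ be a nonempty closed subset of a metric space $X$ with a measure $\mu$, and let $f:X\to\mathbb R$. We seek

$$c^*=\inf_{x\in S}f(x)\qquad\text{and}\qquad H^*=\{x\in S:f(x)=c^*\}. \tag{1}$$

The integral approach [1] repeatedly replaces a level by the mean value of the objective below that level. For a penalty function $p$, Zheng and Zhang [2] proposed the iteration

$$F_n=f+\alpha_np,\qquad H_n=\{F_n\le c_n\},\qquad c_{n+1}=\frac1{\mu(H_n)}\int_{H_n}F_n\,d\mu, \tag{2}$$

with $\alpha_n=\alpha_0\beta^n$. The parameter changes after each mean value, so no penalized subproblem has to be solved. Their convergence theorem [2, Theorem 6.1] gives $c_n\to c^*$ and $\bigcap H_n=H^*$ when $p$ is exact, $S$ is robust, and the objective is upper robust on $S$.

For a fixed function, the mean value iteration is Newton's method for a convex volume function; see Phu and Hoffmann [3] and Hichert, Hoffmann and Phu [4]. Later developments include the deviation integral [5] and multiobjective problems [6]. Equality constraints were treated by Zhang [7] through reduction to an unconstrained problem with an exact penalty. Exactness itself has been characterized in great generality by Dolgopolik [8]. Di Pillo, Lucidi and Rinaldi [9] update the parameter of an exact penalty automatically between calls to a global solver.

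The hypotheses of [2] are restrictive. A robust set is contained in the closure of its interior, which excludes typical equality constraints. Exactness typically excludes the quadratic penalty [10]. Moreover, the proof in [2] needs $\alpha_0$ to be large enough already, as Example 1 in Section 7 shows. In this work we remove these three requirements. Once robustness is dropped, the growth of $\alpha_n$ matters, and we determine which growth is admissible. We know of no earlier result of this kind for (2).

Our basic estimate refines an inequality for Newton's method due to Radzik [11]; see also [12, Lemma 3.1]. The refinement accounts for the measure that an increasing penalty removes from the level sets.

Section 2 contains the preliminaries, and Section 3 introduces the condition on sequences that replaces robustness. Section 4 gives the algorithm and its convergence theorem. Section 5 proves necessary and sufficient conditions in $\mathbb R^d$. Section 6 gives a linear rate, in particular for polynomial programs with a compact level set, and Section 7 contains examples.

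## 2. PENALTY FUNCTIONS AND INTEGRAL GLOBAL MINIMIZATION

### 2.1. Assumptions and Penalty Functions

The following assumptions, taken from [2], hold throughout.

**(A)** $f$ is lower semicontinuous, and the initial level $c_0>c^*$ is such that $K=\{f\le c_0\}$ is compact.

**(M)** Open sets are measurable, nonempty open sets have positive measure, and compact sets have finite measure.

Thus $L=\min_X f$ is finite and $H^*$ is nonempty and compact.

**Definition 2.1.** A *penalty function* is a lower semicontinuous $p:X\to[0,\infty)$ whose zero set is $S$. A number $\alpha>0$ is an *exact parameter* if $f+\alpha p>c^*$ outside $S$, and $p$ is *exact* if it has an exact parameter. A *schedule* is a nondecreasing sequence of positive numbers $\alpha_n\to\infty$.

This includes the discontinuous penalty functions of [2], with the same notion of exactness. Put

$$\Delta(\alpha)=c^*-\min_X(f+\alpha p).$$

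This function is nonnegative and nonincreasing. The next fact is classical; compare [2, Proposition 3.2].

**Proposition 2.1.** *If $\alpha_n\to\infty$ and $\limsup F_n(x_n)\le c^*$, then $\operatorname{dist}(x_n,H^*)\to0$ and $F_n(x_n)\to c^*$. In particular, $\Delta(\alpha)\to0$ as $\alpha\to\infty$.*

**Proof.** For large $n$ we have $x_n\in K$ and $p(x_n)\le(c_0-L)/\alpha_n$. Along any convergent subsequence, the limit $x$ therefore satisfies $p(x)=0$ and

$$c^*\le f(x)\le\liminf F_n(x_n)\le\limsup F_n(x_n)\le c^*.$$

Compactness of $K$ gives the first two assertions. For the last, let $x_n$ minimize $F_n$. ∎

### 2.2. Measures of Penalized Level Sets

A set $D$ is *robust* if $\operatorname{cl}D=\operatorname{cl}\operatorname{int}D$. Under the robustness hypotheses of [2], the set $\{x\in S:f(x)<c\}$ has interior points for each $c>c^*$. Those hypotheses therefore imply the following.

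**Condition (R).** $\mu\{x\in S:f(x)\le c\}>0$ for every $c>c^*$.

We work with a weaker condition.

**Condition (V).** $\mu\{f+\alpha p\le c\}>0$ for every $\alpha>0$ and $c>c^*$.

Condition (V) holds for any $S$ if $f$ and $p$ are continuous at one point of $H^*$. Given a schedule, we write

$$w_n(c)=\mu\{F_n\le c\},\qquad c\le c_0. \tag{3}$$

These numbers are finite, nonincreasing in $n$, and nondecreasing in $c$.

## 3. THIN AND THICK SEQUENCES

For a summable sequence $(\delta_n)_{n\ge0}$ of positive numbers, define

$$G_0=1,\qquad G_{n+1}=G_n\Big(1+\frac{\delta_n}{\delta_{n+1}}\Big). \tag{4}$$

Multiplying all $\delta_n$ by a constant does not change $G_n$. Moreover,

$$G_n=2^n\sqrt{\frac{\delta_0}{\delta_n}}\ \prod_{j<n}\frac{\delta_j+\delta_{j+1}}{2\sqrt{\delta_j\delta_{j+1}}}\ \ge\ 2^n\sqrt{\frac{\delta_0}{\delta_n}}. \tag{5}$$

**Definition 3.1.** A nonincreasing sequence $(w_n)$ of nonnegative numbers is *thin* if, for some summable positive sequence $(\delta_n)$,

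$$\sum_{n\ge1}w_n(G_n-G_{n-1})<\infty. \tag{6}$$

Otherwise it is *thick*.

**Remark 3.1.** A thick sequence has no zero terms. A thin sequence tends to zero, because $G_n\to\infty$. A nonincreasing sequence that eventually dominates a positive multiple of a thick sequence is thick.

**Proposition 3.1.** *Let $(w_n)$ be nonnegative and nonincreasing.*

1. *If $\sum_n(2^nw_n)^{2/3}=\infty$, then $(w_n)$ is thick.*
2. *If $\sum_n\sup_{j\ge n}(2^jw_j)^{2/3}<\infty$, then $(w_n)$ is thin.*

*Hence, when $2^nw_n$ is eventually monotone, $(w_n)$ is thick if and only if $\sum_n(2^nw_n)^{2/3}=\infty$.*

**Proof.** Suppose that (6) holds, and put $u_j=w_j-w_{j+1}$. Then $w_n=\sum_{j\ge n}u_j$, so the series (6) equals $\sum_ju_j(G_j-1)$. By (5), $\sum_j2^ju_j\delta_j^{-1/2}<\infty$. Hölder's inequality gives

$$\sum_j(2^ju_j)^{2/3}\le\Big(\sum_j2^ju_j\delta_j^{-1/2}\Big)^{2/3}\Big(\sum_j\delta_j\Big)^{1/3}<\infty.$$

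By subadditivity of $t^{2/3}$,

$$(2^nw_n)^{2/3}\le\sum_{j\ge n}2^{-2(j-n)/3}(2^ju_j)^{2/3}.$$

The right side is summable over $n$. This proves the first assertion.

For the second, let $y_n=\sup_{j\ge n}(2^jw_j)^{2/3}$. We may assume $y_0>0$. Put

$$\delta_n=\frac1{(n+1)^2}\sum_{j=0}^n(2j+1)y_j.$$

These are weighted means of a nonincreasing sequence, so

$$\delta_n\ge y_n,\qquad 1\le\frac{\delta_n}{\delta_{n+1}}\le\Big(\frac{n+2}{n+1}\Big)^2.$$

Since $\sum_{n\ge j}(n+1)^{-2}\le 2/(2j+1)$, we have $\sum\delta_n\le2\sum y_j<\infty$. The $j$th factor of the product in (5) is $1+O(j^{-2})$, so $G_n\le C2^n\delta_n^{-1/2}$. Consequently

$$\sum_n w_nG_n\le C\sum_n y_n^{3/2}\delta_n^{-1/2}\le C\sum_n y_n<\infty,$$

and (6) follows. ∎

## 4. A PENALTY ALGORITHM

Iteration (2) cannot continue if it produces a level set of measure zero. In that case we give the mean penalty a larger weight.

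**STEP 1.** Choose a schedule $(\alpha_n)$, take $c_0$ as in (A), and set $n:=0$.

**STEP 2.** On $H_n=\{F_n\le c_n\}$, compute

$$\bar f_n=\frac1{\mu(H_n)}\int_{H_n}f\,d\mu,\qquad \bar p_n=\frac1{\mu(H_n)}\int_{H_n}p\,d\mu.$$

**STEP 3.** Let $k_n$ be the least integer $k\ge0$ for which

$$\mu\{F_{n+1}\le\bar f_n+2^k\alpha_n\bar p_n\}>0.$$

**STEP 4.** Set $c_{n+1}:=\min\{c_0,\ \bar f_n+2^{k_n}\alpha_n\bar p_n\}$ and $n:=n+1$. Return to Step 2.

Iteration $n$ is called *ordinary* if $k_n=0$, and *corrective* otherwise. An ordinary iteration is exactly (2), and it gives $c_{n+1}\le c_n$ and $H_{n+1}\subset H_n$. Thus the algorithm coincides with that of [2] for as long as the latter produces level sets of positive measure.

**Lemma 4.1.** *Under (V), the following statements hold for all $n$.*

1. *The algorithm is well defined, $\mu(H_n)>0$, and $k_n\le\lceil\log_2(\alpha_{n+1}/\alpha_n)\rceil$.*
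2. *$c_{n+1}\ge c^*-\Delta(\alpha_n)$.*
3. *If iteration $n$ is corrective, then $c_{n+1}\le c^*+2\Delta(\alpha_n/2)$.*
4. *If $\alpha_n$ is an exact parameter, then iteration $n$ is ordinary.*

**Proof.** By (V), $\mu(H_0)>0$. Suppose that $\mu(H_n)>0$. The set $H_n$ lies in $K$, and $f$ and $p$ are bounded on it, so both means exist.

If $2^k\alpha_n\ge\alpha_{n+1}$, the number $\bar f_n+2^k\alpha_n\bar p_n$ is at least the mean of $F_{n+1}$ over $H_n$. A function cannot exceed its mean almost everywhere, so this $k$ passes the test in Step 3. The level $c_0$ also gives a set of positive measure, by (V). This proves statement 1.

For every $\alpha>0$, averaging gives

$$\bar f_n+\alpha\bar p_n\ge c^*-\Delta(\alpha), \tag{7}$$

which proves statement 2.

Suppose that $k_n\ge1$, and put $\lambda=2^{k_n}\alpha_n$. The preceding trial level was rejected, so (V) implies

$$\bar f_n+\tfrac12\lambda\bar p_n\le c^*.$$

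Since $\lambda/4\ge\alpha_n/2$, inequality (7) gives

$$\bar f_n+\tfrac14\lambda\bar p_n\ge c^*-\Delta(\alpha_n/2).$$

Subtracting, we find $\lambda\bar p_n\le4\Delta(\alpha_n/2)$. Hence $c_{n+1}\le c^*+\frac12\lambda\bar p_n\le c^*+2\Delta(\alpha_n/2)$.

Finally, let $\alpha_n$ be exact. If $\bar p_n=0$, all trial levels coincide, so $k_n=0$. If $\bar p_n>0$, then $F_n\ge c^*$ on $H_n$, with strict inequality on a subset of positive measure. The first trial level then exceeds $c^*$ and is accepted by (V). ∎

To study ordinary iterations, put

$$m_n=\mu(H_n),\qquad \Phi_n=\int_{H_n}(c_n-F_n)\,d\mu=\int_{-\infty}^{c_n}w_n(t)\,dt.$$

If iteration $n$ is ordinary and $\delta_n=c_n-c_{n+1}$, then

$$\Phi_n=\delta_nm_n. \tag{8}$$

We have $w_n(t)\ge w_{n+1}(t)$ for all $t$, and $w_n(t)\ge m_{n+1}$ for $t\ge c_{n+1}$. Therefore

$$\int_b^{c_n}w_n(t)\,dt\ \ge\ \int_b^{c_{n+1}}w_{n+1}(t)\,dt+\delta_nm_{n+1},\qquad -\infty\le b\le c_{n+1}. \tag{9}$$

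The case $b=-\infty$ is Radzik's inequality in the present setting. We shall instead take $b$ to be the limit of the levels.

**Lemma 4.2.** *Assume (V). Suppose that all iterations $n\ge N$ are ordinary and that $\hat c=\lim c_n>c^*$. Then $(w_n(c))$ is thin for every $c\in(c^*,\hat c)$.*

**Proof.** For $n\ge N$, write $\Phi_n=a_n+\Psi_n$, where

$$a_n=\int_{-\infty}^{\hat c}w_n(t)\,dt\ge(\hat c-c)w_n(c)>0,\qquad \Psi_n=\int_{\hat c}^{c_n}w_n(t)\,dt\ge0.$$

By (8), the numbers $\delta_n=c_n-c_{n+1}$, $n\ge N$, are positive. They are also summable. Set $\delta_n=1$ for $n<N$, and define $G_n$ by (4).

Apply (9) with $b=\hat c$, and use (8) at index $n+1$:

$$\Psi_n\ge\Psi_{n+1}+\frac{\delta_n}{\delta_{n+1}}(\Psi_{n+1}+a_{n+1}).$$

Multiplication by $G_n$ gives

$$G_n\Psi_n\ge G_{n+1}\Psi_{n+1}+a_{n+1}(G_{n+1}-G_n). \tag{10}$$

Summing, we obtain

$$(\hat c-c)\sum_{n>N}w_n(c)(G_n-G_{n-1})\le G_N\Psi_N<\infty.\qquad∎$$

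**THEOREM 4.1.** *Assume (A) and (M), and let $p$ be any penalty function. Suppose that the schedule makes $(w_n(c))$ thick for every $c\in(c^*,c_0)$. This holds, in particular, if*

$$\sum_n\big(2^n\mu\{f+\alpha_np\le c\}\big)^{2/3}=\infty\qquad\text{for every }c\in(c^*,c_0). \tag{11}$$

*Then the algorithm is well defined, and*

$$c_n\to c^*,\qquad \sup_{x\in H_n}\operatorname{dist}(x,H^*)\to0. \tag{12}$$

*If, in addition, some $\alpha_N$ is an exact parameter, then all iterations $n\ge N$ are ordinary, and the sets $H_n$, $n\ge N$, decrease to $H^*$.*

**Proof.** Thick sequences are positive and $\alpha_n\to\infty$, so (V) holds. Lemma 4.1 and Proposition 2.1 give $\liminf c_n\ge c^*$.

Suppose first that there are infinitely many corrective iterations. For large $n$, let $j(n)$ be the last one before $n$. Ordinary iterations do not raise the level, so

$$c_n\le c_{j(n)+1}\le c^*+2\Delta(\alpha_{j(n)}/2).$$

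The right side tends to $c^*$, since $j(n)\to\infty$.

If there are only finitely many corrective iterations, then $c_n$ eventually decreases to a limit $\hat c\ge c^*$. Lemma 4.2 excludes $\hat c>c^*$.

In both cases $c_n\to c^*$. Proposition 2.1, applied to arbitrary points $x_n\in H_n$, gives the second part of (12).

If $\alpha_N$ is exact, so are all later parameters, and the iterations $n\ge N$ are ordinary by Lemma 4.1. For these $n$ we have $F_n\ge c^*$ and $H_n\ne\emptyset$. Hence $c_n\ge c^*$ and $H^*\subset H_n$. Together with (12), this gives $\bigcap_{n\ge N}H_n=H^*$. ∎

**Corollary 4.1.**

1. *Under (R), the conclusions of Theorem 4.1 hold for every penalty function and every schedule.*
2. *For a given penalty function, a schedule with $\mu(H_n)>0$ for all $n$ and $c_n\to c^*$ exists if and only if (V) holds.*

**Proof.** Under (R), $w_n(c)$ is bounded away from zero for each $c>c^*$, so (11) holds.

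Under (V), choose $n_1<n_2<\cdots$ with $2^{-n_k}\le\mu\{f+kp\le c^*+1/k\}$. Set $\alpha_n=k$ for $n_k\le n<n_{k+1}$, and $\alpha_n=1$ for $n<n_1$. For each $c\in(c^*,c_0)$ we then have $w_n(c)\ge2^{-n}$ for large $n$, and (11) holds.

Conversely, suppose that $\mu\{f+\alpha p\le c\}=0$ for some $\alpha>0$ and $c>c^*$. Then $\mu(H_n)>0$ forces $c_n>c$ as soon as $\alpha_n\ge\alpha$. ∎

**Remark 4.1.** Theorem 6.1 of [2], with an exact initial parameter, is contained in the first statement.

## 5. NECESSARY AND SUFFICIENT CONDITIONS ON THE PENALTY PARAMETERS

From now on $\mu$ is Lebesgue measure on $\mathbb R^d$. We write $B(x,t)$ for a closed ball and $\omega$ for the volume of the unit ball.

**Definition 5.1.** For $\gamma>0$, the class $\mathcal P(d,\gamma)$ consists of all data $(X,S,f,p,c_0)$ satisfying (A) in which $X\subset\mathbb R^d$ is closed and convex with nonempty interior, $f$ is continuous, and the penalty function satisfies

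$$p(x)\le C\operatorname{dist}(x,S)^\gamma\quad\text{on }K$$

for some constant $C>0$.

For example, let $S$ be given by finitely many locally Lipschitz constraints $g_i\le0$ and $h_j=0$. Then the penalty

$$p=\sum_i\max(g_i,0)^\gamma+\sum_j|h_j|^\gamma \tag{13}$$

satisfies this upper bound, with no constraint qualification.

**THEOREM 5.1.** *A schedule gives $c_n\to c^*$ for every problem in $\mathcal P(d,\gamma)$ if and only if $(\alpha_n^{-d/\gamma})$ is thick. In that case all conclusions of Theorem 4.1 hold. In the opposite case, convergence to $c^*$ fails on a problem for which every $\alpha>0$ is exact and every iteration is ordinary.*

**Proof.** Put $s=d/\gamma$.

*Sufficiency.* Fix $x^*\in H^*$. By convexity there is $\kappa>0$ such that

$$\mu(X\cap B(x^*,t))\ge\kappa t^d,\qquad 0<t\le1. \tag{14}$$

Let $c\in(c^*,c_0)$ and $t_n=((c-c^*)/(2C\alpha_n))^{1/\gamma}$. For large $n$, we have $f\le(c+c^*)/2$ and $\alpha_np\le(c-c^*)/2$ on $X\cap B(x^*,t_n)$. Thus $w_n(c)\ge\kappa t_n^d$, which is a positive multiple of $\alpha_n^{-s}$. Remark 3.1 and Theorem 4.1 apply.

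*Necessity.* Let $(\delta_n)$ satisfy (6) for $w_n=\alpha_n^{-s}$, and put $\ell_n=\sum_{j\ge n}\delta_j$. After scaling, we may assume $\ell_0<\min(1,1/s)$. We construct a problem with $c^*=-1$ on which $c_n=\ell_n$. Its constraint set consists of an isolated minimizer and a ball.

We first compute the contribution of the isolated minimizer. Let

$$W_n=\{y:-1+\alpha_n|y|^\gamma\le\ell_n\},\qquad b_n=\int_{W_n}(\ell_{n+1}+1-\alpha_n|y|^\gamma)\,dy.$$

The volume of $W_n$ is $\omega((1+\ell_n)/\alpha_n)^s$. The mean of $-1+\alpha_n|y|^\gamma$ over it is $(s\ell_n-1)/(s+1)<0$. Hence

$$0<b_n\le2^{s+1}\omega\,\alpha_n^{-s}.$$

Next we find a finite measure $\nu$ on $[0,\ell_0]$, positive on every nondegenerate subinterval, such that

$$\int_{[0,\ell_n]}(t-\ell_{n+1})\,d\nu(t)=b_n\qquad\text{for all }n. \tag{15}$$

Let $\nu'$ spread the mass $2^{-j-2}\min_{i\le j}b_i$ uniformly over $(\ell_{j+1},\ell_j)$, for each $j$. Then $\nu'[0,\ell_n]\le b_n/2$, and so

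$$e_n:=b_n+\int_{[0,\ell_n]}(\ell_{n+1}-t)\,d\nu'(t)\in[b_n/2,\,3b_n/2].$$

By (6), we can define

$$\psi_n=\frac1{G_n}\sum_{j>n}e_j(G_j-G_{j-1}),\qquad V_n=\frac{\psi_n+e_n}{\delta_n},$$

and $\psi_n\to0$. From (4),

$$\psi_n=\psi_{n+1}+\delta_nV_{n+1}.$$

In particular $\delta_nV_n>\psi_n\ge\delta_nV_{n+1}$, so $V_n$ decreases. Let $\nu''$ have mass $V_n-V_{n+1}$ at each $\ell_n$ and mass $\lim V_n$ at $0$. Then $\nu''[0,\ell_n]=V_n$, and

$$\int_{[0,\ell_n]}(\ell_n-t)\,d\nu''=\int_0^{\ell_n}\nu''[0,t]\,dt=\sum_{j\ge n}\delta_jV_{j+1}=\psi_n.$$

It follows that $\int_{[0,\ell_n]}(t-\ell_{n+1})\,d\nu''=\delta_nV_n-\psi_n=e_n$. Thus $\nu=\nu'+\nu''$ satisfies (15).

It remains to realize $\nu$ as the distribution of a continuous function. Define $R$ by $\omega R^d=\nu[0,\ell_0]$, and set

$$f_1(x)=\begin{cases}\min\{t\ge0:\nu[0,t]\ge\omega|x|^d\},&|x|\le R,\\ \ell_0+|x|-R,&|x|>R.\end{cases}$$

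The function $t\mapsto\nu[0,t]$ is right continuous and strictly increasing on $[0,\ell_0]$. Therefore $f_1$ is continuous and maps Lebesgue measure on $B(0,R)$ to $\nu$.

Let $\rho=(2/\alpha_0)^{1/\gamma}$ and choose $x^*$ with $|x^*|=R+2\rho+4$. Take $X=\mathbb R^d$, $c_0=\ell_0$, and

$$S=B(0,R)\cup\{x^*\},\qquad p=\operatorname{dist}(\cdot,S)^\gamma,$$

$$f(x)=\min\big\{f_1(x),\ -1+\max(|x-x^*|-\rho,0)\big\}.$$

This problem belongs to $\mathcal P(d,\gamma)$. Since $f\ge-1=f(x^*)$, we have $c^*=-1$, and every positive parameter is exact.

On $B(0,R)$ we have $F_n=f_1$. Outside that ball, $F_n(x)\le\ell_n$ implies $|x-x^*|\le\rho+2$, and hence $p(x)=|x-x^*|^\gamma$. It then implies $\alpha_0|x-x^*|^\gamma\le2$, so $|x-x^*|\le\rho$ and $f(x)=-1$. Consequently $\{F_n\le\ell_n\}$ is the disjoint union of $\{f_1\le\ell_n\}$ and $x^*+W_n$. By (15),

$$\int_{\{F_n\le\ell_n\}}(F_n-\ell_{n+1})\,d\mu=b_n-b_n=0.$$

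By induction, all iterations are ordinary and $c_n=\ell_n\to0\ne c^*$. ∎

Proposition 3.1 makes the criterion explicit.

**Corollary 5.1.** *Suppose that $2^n\alpha_n^{-d/\gamma}$ is eventually monotone. Then the schedule gives $c_n\to c^*$ throughout $\mathcal P(d,\gamma)$ if and only if*

$$\sum_n\big(2^n\alpha_n^{-d/\gamma}\big)^{2/3}=\infty.$$

*For $\alpha_n=\alpha_0\beta^n$ with $\beta>1$, this means $\beta\le2^{\gamma/d}$. For $\alpha_n=(2^n(n+1)^a)^{\gamma/d}$ with $a\ge0$, it means $a\le3/2$.*

The objective constructed above need not be Lipschitz. For the distance penalty, however, smoothness of the objective does not improve the geometric threshold.

**THEOREM 5.2.** *Let $\beta>2^{1/d}$, $X=B(0,2)$ and $f(x)=x_1$. There are a compact set $S$, an initial level $c_0$, and an exact parameter $\alpha_0$ for $p=\operatorname{dist}(\cdot,S)$ such that the schedule $\alpha_0\beta^n$ gives only ordinary iterations and $c_n\to0$, whereas $c^*=-1$.*

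**Proof.** Choose $r\in(0,1)$ so close to $1$ that $\lambda=\beta^dr$ satisfies $\lambda>1+r$ and $\lambda^{-1/d}<r$. Since $(\lambda-1)(\lambda-r)-r=\lambda(\lambda-1-r)$, the number

$$\theta=(1-r)\Big(1-\frac r{(\lambda-1)(\lambda-r)}\Big)$$

is positive. Fix $A>\omega/\theta$. We number the iterations from a large index $N$, to be chosen below, and put

$$\alpha_n=\beta^n,\qquad \ell_n=r^n,\qquad \bar v_n=A\lambda^{-n},\qquad \bar\rho_n=(\bar v_n/\omega)^{1/d}.$$

Then $\bar\rho_n=o(r^n)$. Let $e$ be the first coordinate vector. For $\rho=(\rho_j)$ in the compact product space $Q=\prod_{j\ge N}[0,\bar\rho_j]$, set

$$B_j=B\big((\ell_j-\rho_j)e,\rho_j\big),\qquad v_j=\omega\rho_j^d,\qquad S=\{-e,0\}\cup\bigcup_{j\ge N}B_j.$$

For large $N$ we have $\ell_{j+1}<f\le\ell_j$ on $B_j$. The set $S$ is compact, $c^*=-1$, and every $\alpha>1$ is exact. It suffices to find $\rho\in Q$ for which

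$$E_n(\rho):=\int_{\{F_n\le\ell_n\}}(F_n-\ell_{n+1})\,d\mu=0\qquad\text{for all }n\ge N. \tag{16}$$

Indeed, the algorithm started at the level $\ell_N$ then gives $c_n=\ell_n$.

*The level sets.* We have

$$F_n(x)=\min_{y\in S}\,(x_1+\alpha_n|x-y|),\qquad x_1+\alpha_n|x-y|\ge y_1+(\alpha_n-1)|x-y|.$$

Points $y\in B_j$ with $j<n$ give values greater than $\ell_n$. Hence $E_n$ depends only on the radii $\rho_j$ with $j\ge n$. For large $N$, the set $\{F_n\le\ell_n\}$ is the disjoint union of three parts:

- the set $-e+W_n$, where $W_n=\{y:y_1+\alpha_n|y|\le1+\ell_n\}$;
- the set $T_n=\{0\}\cup\bigcup_{j\ge n}B_j$;
- a layer $U_n$ on which $0<\operatorname{dist}(x,T_n)\le t_n:=\ell_n/(\alpha_n-1)$ and $0\le F_n\le\ell_n$.

The following estimates, as $n\to\infty$, are uniform in $\rho$ and $N$.

The volume of $W_n$ is $(\omega+o(1))\beta^{-dn}$. By homogeneity, the mean of $F_n$ on $-e+W_n$ is $(d\ell_n-1)/(d+1)$. So the first part contributes $-(\omega/(d+1)+o(1))\beta^{-dn}$ to $E_n$.

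The second part contributes $\sum_{j\ge n}v_j(\ell_j-\rho_j-\ell_{n+1})$. Here

$$\sum_{j\ge n}v_j\rho_j=O(\lambda^{-n}\bar\rho_n)=o(\beta^{-dn}).$$

For the third part, let $J\ge n$ be the first index with $\ell_J\le t_n$. Then $J=O(n)$ and $T_J\subset B(0,t_n)$. Thus

$$\mu(U_n)\le\omega(2t_n)^d+\omega\sum_{n\le j<J}\big((\rho_j+t_n)^d-\rho_j^d\big)=O\big(nt_n(\bar\rho_n+t_n)^{d-1}\big).$$

Since $t_n=O(r^n\beta^{-n})$ and $\bar\rho_n=O(r^{-n/d}\beta^{-n})$, this is $O(nr^{n/d}\beta^{-dn})=o(\beta^{-dn})$. Altogether,

$$E_n(\rho)=v_n(\ell_n-\ell_{n+1})-\sum_{j>n}v_j(\ell_{n+1}-\ell_j)-\Big(\frac\omega{d+1}+o(1)\Big)\beta^{-dn}. \tag{17}$$

Summing geometric series gives

$$\bar v_n(\ell_n-\ell_{n+1})-\sum_{j>n}\bar v_j(\ell_{n+1}-\ell_j)=A\theta\beta^{-dn}.$$

We can therefore fix $N$ so that, for all $n\ge N$ and all choices of the other radii,

$$E_n<0\ \text{ if }\rho_n=0,\qquad E_n>0\ \text{ if }\rho_n=\bar\rho_n. \tag{18}$$

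*Choice of the radii.* Each $E_n$ is continuous on $Q$. Indeed, convergence in $Q$ implies Hausdorff convergence of $S$, hence uniform convergence of $F_n$. The set $\{F_n=\ell_n\}$ lies in countably many sets of the form $\{x_1+\alpha_n\operatorname{dist}(x,D)=\ell_n\}$, where $D$ is a ball or a point. Each of these is null, being a level surface of a convex function with a unique minimizer. Dominated convergence now gives continuity.

For $M>N$, set $\rho_j=0$ for $j>M$. By (18) and the intermediate value theorem, choose $\rho_M,\rho_{M-1},\dots,\rho_N$ in turn so that $E_M,E_{M-1},\dots,E_N$ vanish. A later choice does not disturb an equation already solved. Any cluster point in $Q$ of these solutions, as $M\to\infty$, satisfies (16). ∎

**Remark 5.1.** Both counterexamples concern the original iteration (2). The stopping test of [2] does not detect the failure, because the modified variance satisfies

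$$\frac1{m_n}\int_{H_n}(c_n-F_n)^2\,d\mu\le(c_0-L)(c_n-c_{n+1})\to0.$$

## 6. RATE OF CONVERGENCE

**THEOREM 6.1.** *Consider a problem in $\mathcal P(d,\gamma)$. Suppose that, for some $\sigma,\tau>0$, we have $\Delta(\alpha)=O(\alpha^{-\tau})$ as $\alpha\to\infty$, and $f(x)\le c^*+C'|x-x^*|^\sigma$ near some $x^*\in H^*$. If $\alpha_n=\alpha_0\beta^n$ with $1<\beta<2^{\gamma/d}$, then $|c_n-c^*|=O(q^n)$ for some $q<1$.*

**Proof.** Lemma 4.1 gives $c_n\ge c^*-O(\beta^{-\tau n})$. For the upper bound, choose $\eta\in(0,1)$ with $\beta^{d/\gamma}<2^{1-\eta}$, and let $N=\lceil\eta n\rceil$. If one of the iterations $N,\dots,n-1$ is corrective, Lemma 4.1 applied to the last such iteration gives

$$c_n-c^*\le2\Delta(\alpha_N/2)=O(\beta^{-\tau\eta n}).$$

Suppose that they are all ordinary. For $N\le j<n$, (8) and (9) give

$$\delta_jm_j\Phi_j=\Phi_j^2\ge(\Phi_{j+1}+\delta_jm_{j+1})^2\ge4\delta_jm_{j+1}\Phi_{j+1}.$$

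Hence $m_{j+1}\Phi_{j+1}\le m_j\Phi_j/4$. This also holds if $\delta_j=0$, when both sides vanish. Since $\Phi_j\le(c_0-L)m_j$ and $m_j\le\mu(K)$ for all $j$, we obtain

$$\Phi_n\le(c_0-L)\,\mu(K)\,2^{-(n-N)}. \tag{19}$$

Suppose that $\varepsilon=c_n-c^*>0$, and put $a=\max(1/\sigma,1/\gamma)$. We have $\varepsilon\le c_0-c^*$ and $\alpha_n\ge\alpha_0$. So, for a sufficiently small $\kappa_1>0$ independent of $n$, the inequality $F_n\le c^*+\varepsilon/2$ holds on $X\cap B(x^*,\kappa_1\varepsilon^a\alpha_n^{-1/\gamma})$. By (14),

$$\Phi_n\ge\kappa_2\,\varepsilon^{1+ad}\beta^{-nd/\gamma}$$

for a constant $\kappa_2>0$. Comparison with (19) yields $\varepsilon^{1+ad}=O\big((\beta^{d/\gamma}2^{\eta-1})^n\big)$, which completes the proof. ∎

**Corollary 6.1.** *Let $X$ be $\mathbb R^d$ or a closed box with nonempty interior. Let $f$ and the finitely many constraints $g_i,h_j$ be polynomials, with $S\ne\emptyset$ and (A) satisfied. Use the quadratic penalty, that is, (13) with $\gamma=2$. For every $\alpha_0>0$ and $1<\beta<4^{1/d}$, the schedule $\alpha_0\beta^n$ gives $|c_n-c^*|=O(q^n)$ for some $q<1$.*

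**Proof.** We use the Łojasiewicz inequality [13, Corollary 2.6.7]: if $u$ and $v$ are continuous semialgebraic functions on a compact semialgebraic set, and $u$ vanishes wherever $v$ does, then $|u|^k\le C|v|$ for some positive integer $k$ and some $C>0$.

Apply it on $K$ to $u=\max(c^*-f,0)$ and $v=p$. Since $u$ is bounded, we may take $k\ge2$. Then

$$\Delta(\alpha)\le\max_{t\ge0}\,(t-\alpha t^k/C)=O(\alpha^{-1/(k-1)}).$$

Theorem 6.1 applies with $\sigma=1$. ∎

## 7. EXAMPLES

The following examples can be computed in closed form. They show why corrective iterations are needed.

**EXAMPLE 1.** Let $X=[-1,1]$, $S=[0,1]$, $f(x)=x$, and $p(x)=1+|x|$ for $x<0$. The set $S$ is robust, and $p$ is a discontinuous exact penalty of the kind proposed in [2].

With $c_0=1/2$ and $\alpha_0=1/10$, iteration (2) gives $H_0=[-1,1/2]$ and $c_1=-3/20<0=c^*$. Its levels never increase, so they cannot tend to $c^*$. By Corollary 4.1, the algorithm of Section 4 converges from the same initial data for every $\beta>1$, with only finitely many corrective iterations.

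**EXAMPLE 2.** Let $X=[-1,1]$, $S=\{0\}$, $f(x)=x$ and $p(x)=x^2$. Here $S$ is not robust and $p$ is not exact. Take $\alpha_n=2^{n+1}$ and $c_0=1/4$, and put $y_n=4\alpha_nc_n+1$.

While $0<y_n\le3$, the set $H_n$ is the interval with center $-1/(2\alpha_n)$ and half-length $\sqrt{y_n}/(2\alpha_n)$. Direct integration gives

$$y_{n+1}=\begin{cases}\frac23y_n-1,&y_n>\frac32\quad\text{(ordinary)},\\[2pt] \frac43y_n+1,&y_n\le\frac32\quad\text{(corrective)}.\end{cases}$$

We have $y_0=3$ and $y_1=1$. Iteration (2) would next give $y_2=-1/3$ and an empty level set. With the corrective rule, $y_n$ stays in $(0,3]$, so $|c_n-c^*|\le2^{-n-2}$.

## 8. CONCLUSIONS

With one additional rule, the integral penalty algorithm needs neither an exact penalty, nor a robust constraint set, nor a large initial parameter. Under (A) and (M), a convergent schedule exists precisely when (V) holds. On the class $\mathcal P(d,\gamma)$, the schedules that always converge are precisely those for which $(\alpha_n^{-d/\gamma})$ is thick, and the largest admissible geometric factor is $2^{\gamma/d}$.

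For an inexact penalty we have proved that the level sets approach $H^*$, but not that they approach every point of it. The results assume exact integrals, and Monte Carlo implementations require a separate analysis.
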